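# Denoising Limits of Functional Sparse Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse functional programs minimize the support measure of a function and, despite being non-convex, have no duality gap. This raises the hope that they combine the accuracy of sparse estimators with the tractability of convex ones. We determine how far this hope extends in line spectral denoising. Consider $p$ samples of $K$ sinusoids of total amplitude $A$ in white noise of variance $\sigma^2$. We construct a signal on which every program that penalizes all frequencies alike has mean squared error at least of order $\sqrt{KA}\,(\sigma^2\log p/p)^{3/4}$. The bound covers all global minimizers of convex and non-convex penalties, even when the penalty is chosen with knowledge of the signal and the noise. Already for two sinusoids, it exceeds the minimax error by a factor $p^{1/4-o(1)}$. We also prove that a support penalty with quadratic shrinkage attains this order for every signal, with no frequency separation. The limit is therefore sharp in all four parameters.

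**Index Terms.** Functional optimization, sparsity, line spectral estimation, lower bounds, rearrangements.

## I. Introduction

Removing noise from a sum of a few sinusoids is one of the oldest tasks in signal processing. Its difficulty is measured by the effective noise level $\tau=\sigma\sqrt{\log p/p}$. Atomic norm soft thresholding (AST) has mean squared error $O(A\tau)$ for every signal of total amplitude $A$ [2]. When the $K$ frequencies are separated by a few DFT bins, this *slow rate* improves to the nearly minimax *fast rate* $O(K\tau^2)$ [3].

Separation is not a statistical necessity. Estimators based on adaptive filters attain the fast rate, up to logarithms, for arbitrary frequencies [4]. It is therefore natural to blame the convex relaxation, which cannot recover two close spikes of opposite signs [5], [6]. Chamon, Eldar, and Ribeiro [1] avoid that relaxation by penalizing the support measure of a spectral density. They prove that the resulting sparse functional programs (SFPs) are strongly dual, whatever non-convex pointwise regularizer is added, and report favorable comparisons with AST. They leave recovery guarantees open.

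Existing lower bounds do not say what this freedom in the regularizer can achieve. The closest is due to Zhang, Wainwright, and Jordan [7], who construct a finite dictionary on which separable penalties suffer the slow rate. For non-convex penalties, their conclusion concerns *some local* minimizer. Such a restriction is unavoidable in finite dimensions, where global $\ell_0$ minimization attains the fast rate.

In this work, we show that the continuum behaves differently. We first derive an optimality condition shared by all regularizers that depend only on the distribution of the spectral density (Section II). We then prove that, on the Fourier dictionary itself, this condition forces an error of order
$$\sqrt{KA}\,\tau^{3/2}=\sqrt{(A\tau)(K\tau^2)},$$
the geometric mean of the slow and fast rates (Theorem 1, Section III). Finally, we show that an SFP with quadratic shrinkage attains this order (Theorem 2, Section IV). The same argument improves the separation-free guarantee of [2] for AST. Thus no redesign of the penalty can improve the worst-case error by more than a constant.

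We write $j=\sqrt{-1}$ and $a\cdot b=\operatorname{Re}(a\bar b)$. The circle $\mathbb T$ carries the normalized Lebesgue measure $\mathfrak m$, and $\mathcal T_N$ denotes the trigonometric polynomials of degree at most $N$. Vectors have $p=2N+1\ge3$ entries, indexed by $|t|\le N$, with $\langle z,z'\rangle=p^{-1}\sum_t z_t\cdot z_t'$ and $\|z\|^2=\langle z,z\rangle$. A function on $\mathbb R$ is *bandlimited* if its spectrum lies in $[-1,1]$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants.

## II. Sparse functional programs and rearrangements

### A. Line spectral denoising

We observe $y=s+n$, where
$$s_t=\sum_{k=1}^K a_ke^{j\omega_kt},\qquad \sum_k|a_k|\le A, \tag{1}$$
and the $n_t$ are independent circular Gaussians of variance $\sigma^2$. A density $X\in L_1(\mathbb T)$ produces the estimate $[\Phi X]_t=\int X(\beta)e^{j\beta t}d\mathfrak m$. We call this the *complex model* and set $\mathbb K=\mathbb C$.

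All results also hold in the *real model* of [1, Sec. V-A], for which $\mathbb K=\mathbb R$. There, cosines replace the exponentials in (1), the amplitudes and noise are real, and $X$ is real and even. Since $\Phi X$ is then even, the odd part of $n$ only adds a constant to the squared residual. In this model we replace $n$ by its even part and view $s$ as a sum of $2K$ exponentials.

We study the program
$$\text{minimize }\ \mathcal R(X)\quad\text{subject to }\ \|y-\Phi X\|^2\le\epsilon \tag{PI}$$
and its penalized form
$$\text{minimize }\ \tfrac12\|y-\Phi X\|^2+\mathcal R(X). \tag{PII}$$
A *rearrangement* of $X$ is a density with the same distribution under $\mathfrak m$. We assume that $\mathcal R$, which may take the value $+\infty$, is invariant under rearrangements. For (PI), we also assume that a finite value of $\mathcal R$ strictly decreases when $X$ is set to zero on a part of its support of positive measure. Solutions are understood to have finite cost.

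With $\|X\|_{L_0}=\mathfrak m\{X\ne0\}$, these assumptions cover
$$\mathcal R(X)=\int F_0(X)\,d\mathfrak m+\lambda\|X\|_{L_0},\qquad X\in\mathcal P\ \text{a.e.},$$
for any Borel $F_0\ge F_0(0)$, any $\lambda>0$, and any Borel set $\mathcal P\ni0$. They also cover the objective $\|X\|_2+\lambda\|X\|_{L_0}$ of [1, Sec. V-A]. The gain $B$ used there is absorbed by rescaling $X$.

### B. A common optimality condition

Associate to each vector $z$ the polynomial $z^\sharp(\beta)=p^{-1}\sum_tz_te^{-j\beta t}$. Then
$$\langle\Phi X,z\rangle=\int X\cdot z^\sharp\,d\mathfrak m,\qquad \|z\|^2=p\|z^\sharp\|_2^2,\qquad \|z^\sharp\|_\infty\le\|z\|. \tag{2}$$
Call $X$ *sorted* if none of its rearrangements has a smaller residual.

**Proposition 1.** *Every solution of (PI) or (PII) is sorted. If $X$ is sorted and $q=(y-\Phi X)^\sharp$, then there is a closed proper convex function $\psi$ on $\mathbb K$ such that $X(\beta)\in\partial\psi(q(\beta))$ a.e.*

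*Proof.* The first claim is immediate for (PII). For (PI), a rearrangement with a smaller residual would be non-zero and strictly feasible. Setting it to zero on a small part of its support would preserve feasibility and lower the cost.

For the second claim we use the cyclical monotonicity argument of optimal transport; see [8] for a related treatment of symmetric convex penalties. Take points $(v_i,x_i)$, indexed cyclically, in the support of the law of $(q,X)$. Suppose that $\sum_i(x_{i+1}-x_i)\cdot v_i>0$. Choose disjoint sets $B_i$ of equal small measure $\alpha$ on which $(q,X)$ is close to $(v_i,x_i)$, and move the values of $X$ from $B_{i+1}$ to $B_i$. In the real model, do this on $[0,\pi]$ and reflect.

The resulting rearrangement $\tilde X$ changes the squared residual by
$$-2\int(\tilde X-X)\cdot q\,d\mathfrak m+O(\alpha^2),$$
which is negative for small $\alpha$. This is impossible, so the support is cyclically monotone. By Rockafellar's theorem [9, Thm. 24.8], it lies in the graph of the subdifferential of a closed proper convex function. ∎

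## III. A lower bound and its implications

### A. A lower bound for all penalties

The hard signal consists of close pairs of sinusoids with opposite signs.

**Theorem 1.** *There are absolute constants $c,d,C_0>0$ with the following property. Let $K\ge2$ and*
$$C_0K\le\sqrt{KA/\tau}\le p^{1/3}. \tag{3}$$
*Put $m=\lfloor K/2\rfloor$ and $\beta_i=(i-\frac12)\pi/m$. Let $s$ have amplitudes $\pm A/(2m)$ at the frequencies $\beta_i\pm d/N$, for $i=1,\dots,m$. With probability at least $1-3/p$, every sorted $X$ satisfies*
$$\|\Phi X-s\|^2\ge c\sqrt{KA}\,\tau^{3/2}.$$

The event in Theorem 1 does not involve $\mathcal R$ or $\epsilon$, so both may be selected by an oracle that knows $s$ and $n$. For fixed $A$ and $\sigma$, condition (3) holds for all $2\le K\le p^{1/6}$ once $p$ is large.

*Proof of Theorem 1.* The crux is a deterministic statement about one pair. If the residual stays small, on average, over $R$ resolution cells, then the pair can have amplitude at most of order $R^2$.

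**Lemma 1.** *There are absolute constants $d,\delta\in(0,1)$ and $C_1$ with the following property. Let $u,M>0$ and $R,L\ge1/\delta$. Let $q:\mathbb R\to\mathbb K$ be bandlimited with $|q|\le uL$. Let $\psi:\mathbb K\to[0,\infty]$ be closed and convex, with $\psi(v)\le u^2$ for $|v|\le u$. Suppose that a measurable $Y\in\partial\psi(q)$ a.e. and a $\mathbb K$-valued Radon measure $\zeta$ satisfy the following.*

*(a) For every bandlimited $T:\mathbb R\to\mathbb K$ that is $O(x^{-2})$ at infinity,*
$$\int Y\cdot T\,dx=M\operatorname{Re}[T(d)-T(-d)]+\int T\cdot d\zeta .$$

*(b) Every interval $I$ of length $R$ has $\int_I|Y|+|\zeta|(I)\le uL^2$.*

*(c) On $[-RL,RL]$, the measure $\zeta$ has a density $\eta$, and every subinterval $I$ of length $R$ has*
$$\int_I(|q|^2+|q'|^2)\le\delta^2u^2R,\qquad\int_I|\eta|^2\le u^2R.$$

*Then $M\le C_1uR^2$.*

*Proof.* See Appendix A. ∎

We also need three properties of the noise polynomial $W=n^\sharp$. From here on, $u=\tau/20$.

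**Lemma 2.** *Each event below has probability at least $1-1/p$. For (ii) and (iii), assume that $R\le p$ and that $R$ exceeds a suitable absolute constant.*

*(i) $\|W\|_\infty\le6\tau$.*

*(ii) Every arc $I$ of length $R/N$ has $N\int_I(|W|^2+|W'/N|^2)\,d\beta\le\delta^2u^2R/4$.*

*(iii) $\mathfrak m\{|W-v|\le u/2\}\ge2p^{-1/8}$ for all $v\in\{\pm4u,\pm4ju\}\cap\mathbb K$.*

*Proof.* See Appendix B. ∎

Fix $c_1\in(0,1]$ with $C_1c_1^2<10$ and let $R=c_1\sqrt{A/(K\tau)}$. By (3), taking $C_0$ large makes both $R$ and $p$ as large as needed. Assume the three events of Lemma 2. Suppose, for a contradiction, that a sorted $X$ has error $E=\|\Phi X-s\|$ with
$$E^2\le\delta^2u^2mR/100. \tag{4}$$
Put $e=(\Phi X-s)^\sharp$, so that the residual polynomial is $q=W-e$. Put $x_0=\int X\,d\mathfrak m$. Since $s_0=0$, we have $|x_0|\le\sqrt pE$. From (2)–(4),
$$A\le\tau p^{2/3},\quad E\le\tau p^{1/6},\quad|x_0|\le\tau p^{2/3},\quad\|q\|_\infty\le7\tau p^{1/6},\quad\|n\|\le6\tau\sqrt p. \tag{5}$$

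We first show that $\psi$ is nearly flat at the noise level. After subtracting a linear function from the $\psi$ of Proposition 1, we have $X-x_0\in\partial\psi(q)$. The subgradient inequality shows that $\psi(q)$ is integrable. Add a constant to $\psi$ so that
$$\int\psi(q)\,d\mathfrak m=\int(X-x_0)\cdot q\,d\mathfrak m=:G. \tag{6}$$
Integrating $\psi(v)\ge\psi(q)+(X-x_0)\cdot(v-q)$ now gives $\psi\ge0$. Moreover, $\int X\cdot q\,d\mathfrak m=\langle\Phi X,y-\Phi X\rangle$, so
$$G\le(A+|x_0|)\|q\|_\infty+E\|n\|\lesssim\tau^2p^{5/6}.$$

By Chebyshev's inequality, $\mathfrak m\{|e|>u/2\}\lesssim p^{-2/3}$. For each $v$ in Lemma 2(iii), the set $\{|q-v|\le u\}$ therefore has measure at least $p^{-1/8}$. It contains a point where $\psi(q)\le Gp^{1/8}$. The convex hull of the values of $q$ at these points contains the ball of radius $u$ in $\mathbb K$. Hence, for large $p$,
$$\psi(v)\le Gp^{1/8}\le2\pi Nu^2\qquad\text{for }|v|\le u. \tag{7}$$

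Next we isolate one pair. Bernstein's inequality and (2) give
$$N\int_{\mathbb T}(|e|^2+|e'/N|^2)\,d\beta\le2\pi E^2.$$
By (4), one of the $m$ arcs $|\beta-\beta_i|\le\pi/(2m)$ contributes at most $\delta^2u^2R/4$. Fix that $i$, write $\beta=\beta_i+x/N$, and regard all functions as periodic in $x\in\mathbb R$. Set
$$Y=\frac{X-x_0}{2\pi N},\qquad\tilde\psi=\frac{\psi}{2\pi N},\qquad\eta=\frac{pe-x_0}{2\pi N},\qquad L=p^{2/3}.$$
Let $\zeta$ be $\eta\,dx$ plus all the spikes of the periodized signal except those at $x=\pm d$. These two have amplitudes $\pm M$, with $M\ge A/(2K)$ in either model.

We check Lemma 1 for $\tilde\psi$. The bounds on $q$ and $\tilde\psi$ follow from (5) and (7). By (2), every $Q\in\mathcal T_N$ satisfies
$$\int X\cdot Q\,d\mathfrak m=\sum_ka_k\cdot Q(\omega_k)+p\int e\cdot Q\,d\mathfrak m,$$
where the sum runs over the exponentials in $s$. The $2\pi N$-periodization of a test function $T$ is such a polynomial in $\beta$, which proves (a).

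The subgradient inequality and (7) give $u|Y|\le Y\cdot q-\tilde\psi(q)+u^2$. By (6), the integral of $|Y|$ over a period is thus at most $2\pi Nu$. The mass of $|\zeta|$ over a period is at most $A+2\sqrt pE\le3\tau p^{2/3}$. This proves (b).

Finally, $RL\le p/K\le\pi N/(2m)$, so $[-RL,RL]$ lies in the chosen arc and contains no other spike. Condition (c) follows from Lemma 2(ii), the choice of the arc, and (5).

Lemma 1 yields $A/(2K)\le C_1uR^2=C_1c_1^2A/(20K)$, contradicting the choice of $c_1$. So (4) fails. Since $u^2mR\asymp\sqrt{KA}\,\tau^{3/2}$, the theorem follows. ∎

### B. SFPs and finite sparse models

For two complex sinusoids with fixed $A$ and $\sigma$, the tractable estimator of [4] has error $O(\log^2p/p)$. Every solution of (PI) or (PII) is worse by a factor $p^{1/4-o(1)}$ on the signal of Theorem 1.

The cause is non-atomicity. On a grid, exchanging two coefficients incurs a second-order cost that need not be small, so an $\ell_0$ solution need not satisfy the subgradient relation of Proposition 1. In the continuum, arbitrarily small sets can be exchanged. The property that closes the duality gap in [1] thus also limits the accuracy.

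Theorem 1 concerns the fitted signal $\Phi X$. It does not cover later refitting, nonlinear dictionaries, or penalties that vary with $\beta$. Some restriction of the last kind is necessary, since an oracle could otherwise encode the true frequencies in the penalty. The constants have not been optimized, and the theorem makes no claim at the sample size of the experiments in [1].

## IV. Attaining the lower bound

The lower bound is met by the combination of support penalty and shrinkage proposed in [1], namely
$$\mathcal R(X)=\frac{\kappa}{2\Gamma}\|X\|_2^2+\frac{\kappa\Gamma}2\|X\|_{L_0}. \tag{8}$$

**Theorem 2.** *Let $s$ be any signal of the form (1), with $A\ge\tau$. Take $\kappa=12\tau$ and $\Gamma\ge30pA^2/\tau$ in (8). Then (PII) has a solution and, with probability at least $1-1/p$, every solution $X^\star$ satisfies*
$$\|\Phi X^\star-s\|^2\lesssim\sqrt{KA}\,\tau^{3/2}.$$
*The same bound holds for AST with parameter $\kappa$.*

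Each $X^\star$ also solves (PI) with $\epsilon$ equal to its own squared residual. The tuning uses neither $K$ nor the frequencies. Since a dual certificate for the true support need not exist, the proof instead glues the dual polynomial of the estimator to the noise.

**Lemma 3.** *Let $q,W\in\mathcal T_N$ with $\|q\|_\infty\le1$ and $\|W\|_\infty\le1/2$. For any $\omega_1,\dots,\omega_K$ and $R>0$, there is $Q\in\mathcal T_N$ with*
$$\|Q\|_\infty\le1,\qquad\max_k|Q(\omega_k)-q(\omega_k)|\lesssim1/R,\qquad p\|Q-W\|_2^2\lesssim KR.$$

*Proof.* See Appendix C. ∎

*Proof of Theorem 2.* Let $\|z\|_{\mathcal A}$ be the least total variation of a measure with moments $z$. The AST estimate $\hat z$ minimizes $\mathcal J(z)=\frac12\|y-z\|^2+\kappa\|z\|_{\mathcal A}$. Its residual $r=y-\hat z$ satisfies $\|r^\sharp\|_\infty\le\kappa$ and $\langle\hat z,r\rangle=\kappa\|\hat z\|_{\mathcal A}$ [2].

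Put $\Delta=\hat z-s$. For any $z$ with $\|z^\sharp\|_\infty\le\kappa$,
$$0\le\langle\hat z,r-z\rangle=\langle s,r-z\rangle+\langle\Delta,n-z\rangle-\|\Delta\|^2.$$
Therefore
$$\|\Delta\|^2\le p\|W-z^\sharp\|_2^2+2A\max_k|r^\sharp(\omega_k)-z^\sharp(\omega_k)|.$$
On the event of Lemma 2(i), apply Lemma 3 to $r^\sharp/\kappa$ and $W/\kappa$, and take $z^\sharp=\kappa Q$. This gives $\|\Delta\|^2\lesssim\kappa^2KR+\kappa A/R$. The choice $R=\sqrt{A/(K\kappa)}$ proves the claim for AST.

We transfer this bound to (8), in the spirit of the $L_0$–$L_1$ relation of [1, Sec. III-B]. The integrand of (8) is at least $\kappa|x|$, with equality when $|x|\in\{0,\Gamma\}$. Its convex envelope equals $\kappa|x|$ for $|x|\le\Gamma$ and agrees with it elsewhere. The convexified problem is coercive in $L_2$, so it has a minimizer. Where this minimizer has $0<|X|<\Gamma$, Lyapunov's convexity theorem replaces $|X|/\Gamma$ by an indicator function while preserving $\Phi X$ and $\|X\|_1$. The result solves (PII).

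Let $\mu=\|\hat z\|_{\mathcal A}$. From $\mathcal J(\hat z)\le\mathcal J(s)$ we get $\kappa\mu\le\kappa A+\kappa(\mu+A)/2$, so $\mu\le3A$. Represent $\hat z$ by finitely many spikes of total mass $\mu$, chosen real and symmetric in the real model. Replace each spike by a box of height $\Gamma$ with the same mass and phase. The boxes have total length $2\pi\mu/\Gamma$. Keeping their order, we can place them disjointly, each within that distance of its spike.

The resulting $X_0$ has $\mathcal R(X_0)=\kappa\mu$. With $\vartheta=2\pi N\mu^2/\Gamma\le\tau$, Bernstein's inequality gives
$$\|\Phi X_0-\hat z\|\le\vartheta,\qquad|\langle r,\Phi X_0-\hat z\rangle|\le\kappa\vartheta.$$
Since $\mathcal R(X)\ge\kappa\|\Phi X\|_{\mathcal A}$, comparing $X^\star$ with $X_0$ yields $\mathcal J(\Phi X^\star)\le\mathcal J(\hat z)+\kappa\vartheta+\vartheta^2/2$. By strong convexity,
$$\|\Phi X^\star-\hat z\|^2\le2\kappa\vartheta+\vartheta^2\le25\tau^2\le25\sqrt{KA}\,\tau^{3/2}.\qquad∎$$

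## V. Conclusion

In the range (3), the best worst-case denoising error of a rearrangement-invariant functional program has exact order $\sqrt{KA}\,(\sigma^2\log p/p)^{3/4}$. A support penalty with shrinkage attains it, and neither non-convexity nor oracle tuning improves it. Reaching the fast rate requires an estimator that uses more than the distribution of the spectral density. We leave open whether a frequency-dependent pointwise penalty, fixed before the signal is chosen, can do better.

## Appendix A: Proof of Lemma 1

The idea is to test (a) against $q-xq'$. The pair barely responds to this function, whose derivative vanishes at the origin. The response of $Y$ is large, by the dilation argument behind Pohozaev's identity [10]. Since $q-xq'$ does not decay, we first localize $q$ without enlarging its band. Write $\langle x\rangle=1+|x|$. Implicit constants are independent of $d$ and $\delta$.

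**Localizing $q$.** Let $w_0$ be the convolution of $\langle x\rangle^{-6}$ with a non-zero, non-negative, even, bandlimited Schwartz function. Then $w_0$ is even and bandlimited, $w_0\asymp\langle x\rangle^{-6}$, and $|w_0'|\lesssim\min(1,|x|)w_0$. Set
$$w(x)=w_0(x/R),\qquad\varpi=(1+x^2/R)\,w.$$
Then
$$|xw'|\lesssim\varpi/R\le\delta\varpi,\qquad\varpi+|x|w\lesssim R\langle x/R\rangle^{-4}. \tag{9}$$

Fix a real even Schwartz function $g$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Fix a Schwartz function $b$ with spectrum in $[-1,0]$ and $b(0)=1$. With $g_R=R^{-1}g(\cdot/R)$, define $V_\pm=g_R*(e^{\mp jx}wq)$ and
$$\ell=e^{jx}\big[V_+-V_+(0)b(x/R)\big]+e^{-jx}\big[V_--V_-(0)\bar b(x/R)\big],\qquad T=wq-\ell.$$
The spectrum of $wq$ lies in $[-1-1/R,1+1/R]$. Subtracting $e^{\pm jx}V_\pm$ removes the part outside $[-1,1]$, and the terms containing $b$ are bandlimited. So $T$ is bandlimited. It is real when $q$ is real.

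Since $w(x')\lesssim w(x)\langle(x-x')/R\rangle^6$,
$$|V_\pm(x)|+R|V_\pm'(x)|\lesssim\frac{w(x)}R\int\Big\langle\frac{x-x'}R\Big\rangle^{-3}|q(x')|\,dx'.$$
Call $|x|\le RL/2$ the *inner region*. There, (c) and $|q|\le uL$ bound the right side by a multiple of $(\delta u+u/L)w\le2\delta uw$. The brackets in $\ell$ vanish at $0$, so in the inner region
$$|\ell|\lesssim\delta uw,\qquad|\ell'|\lesssim\delta uw\langle x\rangle/R. \tag{10}$$
Outside it, $|\ell|+|\ell'|\lesssim uLw$. In particular, $|\ell|\lesssim u$ everywhere.

Our test function is
$$Z=(1+x^2/R)T-xT'=(\varpi-xw')q-xwq'-r,$$
where $r=(1+x^2/R)\ell-x\ell'$. The function $Z$ is bandlimited and $O(x^{-4})$. By (10), $|r|\lesssim\delta u\varpi$ in the inner region. Outside it, $|r|+|Z|\lesssim uLR\langle x/R\rangle^{-4}$, using $|q'|\le uL$. Thus (b) gives
$$\int_{|x|>RL/2}\big(|Y||r|\,dx+|Z|\,d|\zeta|\big)\lesssim u^2R. \tag{11}$$

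**The response of $Y$.** Put $P=Y\cdot q+u^2$. The subgradient inequality and the bounds on $\psi$ give
$$P\ge\psi(q)+u|Y|\ge0,\qquad Y\cdot v\le P+\psi(v)\quad\text{for all }v\in\mathbb K. \tag{12}$$
Let $\mathcal I=\int P\varpi$, which is finite by (b).

For each $h>0$ and a.e. $x$, the increment $\psi(q(x+h))-\psi(q(x))$ lies between $Y(x)\cdot[q(x+h)-q(x)]$ and $Y(x+h)\cdot[q(x+h)-q(x)]$. Divided by $h$, both bounds converge locally in $L_1$ to $Y\cdot q'$. So $Y\cdot q'$ is the weak derivative of $\psi(q)$. Integration by parts, justified by (b) and (12), gives
$$\int Y\cdot Z=\int(\varpi-xw')(P-u^2)+\int(w+xw')\psi(q)-\int Y\cdot r.$$
Drop the non-negative term $\int w\psi(q)$ and apply (9), (11), (12), and the bound on $r$. For a sufficiently small absolute $\delta$,
$$\int Y\cdot Z\ge(1-C\delta)\mathcal I-Cu^2R^2\ge\mathcal I/2-Cu^2R^2. \tag{13}$$

**The response of $\zeta$ and of the pair.** In the inner region, $|Z|\lesssim R\langle x/R\rangle^{-4}(|q|+|q'|+u)$. Applying Cauchy–Schwarz on intervals of length $R$, with (c) and (11), gives
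$$\Big|\int Z\cdot d\zeta\Big|\lesssim u^2R^2. \tag{14}$$
For $f=\operatorname{Re}T$,
$$\operatorname{Re}[Z(d)-Z(-d)]=-\int_{-d}^dx\,[f''(x)-f''(0)]\,dx+\frac{d^2}R[f(d)-f(-d)].$$
Since $f=g*f$, both $|f'|$ and $|f'''|$ are $\lesssim\int|f|\langle x\rangle^{-6}$ on $[-1,1]$. Hence
$$\big|\operatorname{Re}[Z(d)-Z(-d)]\big|\lesssim d^3H,\qquad H:=u+\int|\operatorname{Re}q|\,\langle x\rangle^{-6}dx.$$
Together with (a), (13), and (14), this gives
$$\mathcal I\lesssim Md^3H+u^2R^2. \tag{15}$$

**Absorbing the pair.** Fix a bandlimited Schwartz function $\chi\ge0$ with $\chi'(0)>0$. For small $d$, we have $\chi(d)-\chi(-d)\gtrsim d$. Also, $\chi(\pm x)\lesssim\langle x\rangle^{-6}\lesssim\varpi$. Conditions (b) and (c), with $|q|\le uL$, give
$$\int\langle x\rangle^{-6}d|\zeta|+\int\langle x\rangle^{-6}|q|\,dx\lesssim u\sqrt R.$$
For $v\in\mathbb K$, apply (a) to $v\chi(\pm x)$, choosing the sign of $\operatorname{Re}v$. By (12),
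$$Md\,|\operatorname{Re}v|\lesssim\mathcal I+\psi(v)+|v|\,u\sqrt R.$$
Use this once with $v=u$. Use it again with $v=q(x)$, and integrate against $\langle x\rangle^{-6}$, recalling that $\psi(q)\le P$. Adding the two bounds gives
$$MdH\lesssim\mathcal I+u^2R. \tag{16}$$
By (15) and (16), $\mathcal I\lesssim d^2\mathcal I+u^2R^2$. For a sufficiently small absolute $d$, it follows that $\mathcal I\lesssim u^2R^2$. Since $H\ge u$, (16) now gives $Md\lesssim uR^2$. ∎

## Appendix B: Proof of Lemma 2

Put $\sigma_0=\sigma/\sqrt p$. At each point, $W$ and $W'/N$ are Gaussian with variance at most $\sigma_0^2$. Moreover, $W$ is a linear function of a standard Gaussian vector $\xi$, with $\|W\|_2\le\sigma|\xi|/p$. We use Gaussian concentration: a $\lambda$-Lipschitz function of $\xi$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\lambda^2)}$.

(i) By Bernstein's inequality, $\|W\|_\infty$ is at most twice the maximum of $|W|$ over $4p$ equispaced points. That maximum exceeds $3\tau$ with probability at most $8p^{-7/2}\le1/p$.

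(ii) Choose $O(p)$ arcs of length $2R/N$ so that each arc of length $R/N$ lies in one of them. On each chosen arc, the square root of the quantity in (ii) has mean $O(\sigma_0\sqrt R)$ and is $O(\sigma_0)$-Lipschitz in $\xi$. With probability at least $1-1/p$, all these square roots are
$$\lesssim\sigma_0\big(\sqrt R+\sqrt{\log p}\big)=\tau\sqrt R\,\big((\log p)^{-1/2}+R^{-1/2}\big).$$
For large $R$ and $p$, they are therefore at most $\delta u\sqrt R/2$.

(iii) The measure in question is at least $F=\int(1-2|W-v|/u)_+\,d\mathfrak m$. The variance of $W$ equals $\sigma_0^2$ in the complex model. In the real model its average is at least $\sigma_0^2/2$, so it is at least $\sigma_0^2/4$ on a set of measure $1/3$. Bounding the Gaussian density from below on $\{|z-v|\le u/4\}$ gives, in both cases,
$$\mathbb EF\gtrsim\exp\big(-2(17u/4)^2/\sigma_0^2\big)\ge p^{-1/10}.$$
The function $F$ is $O(p^{-1/2})$-Lipschitz in $\xi$. For large $p$, we thus have $F\ge\mathbb EF/2\ge2p^{-1/8}$, except with probability $2\exp(-cp^{4/5})$. A union bound over $v$ finishes the proof. ∎

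## Appendix C: Proof of Lemma 3

Primes denote derivatives in $\beta$. We call a function on $\mathbb T$ *analytic* if its negative Fourier coefficients vanish.

**A cutoff that ignores separation.** For every $\rho>0$, we construct an analytic Lipschitz function $h$ with
$$h(\omega_k)=1,\qquad|h|^2+|1-h|^2\le1,\qquad\|h\|_2^2\le2K\rho,\qquad\|h'\|_\infty\le2/\rho. \tag{17}$$
If $K\rho>1$, take $h=1$. Otherwise, let $H_k(z)=\rho(e^{j\omega_k}+z)/(e^{j\omega_k}-z)$, which has positive real part in the unit disc. Define
$$1-h(z)=\int_0^\infty e^{-t}\prod_k\big(1+tH_k(z)\big)^{-2}dt=\mathbb E\,\frac1{1+\sum_k\xi_kH_k(z)},$$
where the $\xi_k$ are independent with density $xe^{-x}$ on $x>0$. By dominated convergence, $h$ is continuous on the closed disc and equals $1$ at each $e^{j\omega_k}$.

The expectation averages points of the disc $|z-\frac12|\le\frac12$, so $h$ also takes values there. This gives the second property in (17) and $|h|^2\le\operatorname{Re}h$. The mean of $\operatorname{Re}h$ is the value of $h$ at $z=0$, which is at most $\rho\sum_k\mathbb E\xi_k=2K\rho$.

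On the circle, $H_k=jc_k$ with $c_k$ real and $|c_k'|=(\rho^2+c_k^2)/(2\rho)$. Put $\Pi_t=\prod_k(1+t^2c_k^2)^{-1/2}$. Since $\Pi_t\le(1+t^2c_k^2)^{-1/2}$ for each $k$,
$$\Big|\partial_\beta\prod_k(1+jtc_k)^{-2}\Big|\le\Pi_t^2\sum_k\frac{t(\rho^2+c_k^2)}{\rho\sqrt{1+t^2c_k^2}}\le K\rho t-\frac1\rho\,\partial_t\Pi_t.$$
As $\Pi_t$ decreases from $1$, integration against $e^{-t}$ gives $\|h'\|_\infty\le K\rho+1/\rho\le2/\rho$.

**Applying a cutoff without raising the degree.** For an analytic Lipschitz $h$ and $q\in\mathcal T_N$, put $q_\pm=(q\pm jq'/N)/2$ and
$$U_hq=hq_++\bar hq_-=(\operatorname{Re}h)\,q-(\operatorname{Im}h)\,q'/N.$$
The Bernstein–Szegő inequality states that $f^2+(f'/N)^2\le\|f\|_\infty^2$ for real $f\in\mathcal T_N$ [11, Ch. 4]. Applied to the real parts of unimodular multiples of $q$, it gives $|U_hq|\le|h|\,\|q\|_\infty$.

We claim that, if $\|q\|_\infty\le1$, there is $\tilde q\in\mathcal T_N$ with
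$$\|\tilde q-U_hq\|_\infty\lesssim\|h'\|_\infty/N,\qquad\|\tilde q\|_2\lesssim\|h\|_2. \tag{18}$$
By conjugation, it suffices to approximate $hq_+$, and we may assume that $h$ is not constant. Convolving with a Jackson kernel [11, Ch. 7] changes $h$ by $O(\|h'\|_\infty/N)$ and increases neither $\|h'\|_\infty$ nor $\|h\|_2$. We may therefore assume that $\deg h\le N$. Then $f=hq_+$ has spectrum in $[-N,2N]$ and $\|f\|_2\le\|h\|_2$.

We use the following result of [12], which descends from [13]. For analytic polynomials $S$ and $G$, the primitive $V(z)=\int_0^zG\,dS$ satisfies $\|V\|_1\lesssim\|S\|_\infty\|G\|_1$. Write $q=e^{jN\beta}\bar S$, so that $q_+=\frac j{2N}e^{jN\beta}\overline{S'}$. Integration by parts gives
$$\Big|\int f\,\overline{e^{jN\beta}G}\,d\mathfrak m\Big|=\frac1{2N}\Big|\int h'\,\bar V\,d\mathfrak m\Big|\le a\|G\|_1,\qquad a:=C\|h'\|_\infty/N.$$
By the Hahn–Banach theorem, some $f_0$ with $\|f_0\|_\infty\le a$ has the same Fourier coefficients as $f$ above $N$.

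A standard truncation by an outer function controls the $L_2$ norm as well. Let $\theta$ be outer, with $|\theta|=\min(1,2a/|f-f_0|)$ and mean $\theta_0=\exp\int\log|\theta|\,d\mathfrak m$. Set
$$f_1=f_0+\bar\theta(f-f_0)=\bar\theta f+(1-\bar\theta)f_0.$$
Then $f_1$ has the same coefficients as $f$ above $N$, and $|f_1|\le3a$. Moreover,
$$\|1-\theta\|_2^2\le2(1-\theta_0)\le2\int\log^+(|f|/a)\,d\mathfrak m\le\|f\|_2^2/a^2,$$
so $\|f_1\|_2\le2\|f\|_2$.

Multiply the coefficients of $f_1$ by the trapezoid that equals $1$ on $[N,2N]$ and vanishes outside $[0,3N]$. This is convolution with a sum of two modulated Fejér kernels, so it at most doubles both norms. Subtracting the result from $f$ leaves an element of $\mathcal T_N$, which proves (18).

**Gluing.** Take $h$ from (17) with $\rho=R/N$. Let $\tilde q$ and $\tilde W$ be the approximations (18) of $U_hq$ and $U_{2h-h^2}W$. For $0<\alpha\le1$, set
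$$Q=(1-\alpha)\tilde q+W-\tilde W.$$
For an absolute constant $C$, this polynomial is uniformly within $C/R$ of $(1-\alpha)U_hq+U_{(1-h)^2}W$. The latter function equals $(1-\alpha)q$ at each $\omega_k$, and by (17) its modulus is at most
$$(1-\alpha)|h|+\tfrac12(1-|h|^2)\le1-\alpha/2.$$
If $R\ge2C$, the choice $\alpha=2C/R$ gives the first two claims. The third follows from $p\|Q-W\|_2^2\lesssim p\|h\|_2^2\lesssim KR$. If $R<2C$, take $Q=W$. ∎
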